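# An Exact Criterion for the ABC Gradient Variance Condition in Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Wu, Oh and Gardner (2023) proved that black-box variational inference (BBVI) satisfies the ABC gradient variance condition on smooth, quadratically growing targets. We determine how far this conclusion extends for Gaussian variational families. For quadratically growing posteriors built from a smooth term and arbitrary convex regression losses, ABC is equivalent to a deterministic inequality comparing the gradient at three equally spaced points. A second equivalence removes quadratic growth when the losses have power tails. The criteria coincide for the Cholesky and matrix square root parameterizations, and are strictly weaker for mean-field. For arbitrary targets, we show that ABC forces polynomial growth. If the gradient grows with degree $\alpha>1$, the $M$-sample estimator needs $1+M(B-1)\ge 2^{\alpha-1/2}$, which is sharp up to an absolute constant.

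## 1 Introduction

BBVI fits an approximate posterior by stochastic gradient descent (SGD), so its theory depends on controlling gradient noise. One of the most permissive standard noise assumptions is the ABC condition (Polyak & Tsypkin, 1973; Khaled & Richtárik, 2023). Building on Domke (2019), Kim et al. (2023a) verified it for the estimator used in practice. They assumed smoothness and quadratic growth, and noted that few models have both.

Later bounds improve the constants or change the estimator, but still assume a Lipschitz gradient. Some authors also avoid ABC on the grounds that BBVI does not satisfy it in general (Labarrière et al., 2026). These works do not locate the boundary, so we ask:

> *For which posteriors does the reparameterization gradient satisfy the ABC condition?*

Neither smoothness nor quadratic growth is necessary, and neither is sufficient. For regression posteriors, what matters is whether the gradient can become much larger just beyond a segment along which the variational distribution can stretch.

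Our contributions are as follows.

- ❶ We give necessary and sufficient conditions for ABC on regression targets.
  - Theorem 1 removes smoothness and allows arbitrary convex losses.
  - Theorem 2 also removes quadratic growth, for losses with power tails.
- ❷ We prove a lower bound with no structural assumption on the target.
  - Theorem 3 shows that $M(B-1)$ must be exponential in the growth degree.
  - Theorem 4 gives matching upper bounds.
- ❸ We classify standard models (Section 4).
  - ABC holds for $\ell_p$ regression and fails for Poisson regression.
  - For probit regression with a logistic prior, full-rank ABC holds exactly when the data are not separated.
  - A strongly log-concave target can satisfy ABC for mean-field and violate it for both full-rank parameterizations.

## 2 Preliminaries

**Notation.** Norms are Euclidean or operator norms unless marked, and $t_+=\max(t,0)$. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ when both directions hold. The constant $K$ may change between lines. It may depend on the target, $d$, $M$ and any assumed ABC constants, but not on the variational parameters or the point of evaluation.

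### 2.1 Variational Inference

Let $f\in C^1(\mathbb R^d)$ be the negative log joint density after any bijector, with $e^{-f}$ integrable. Throughout,

$$u\sim\mathcal N(0,I),\qquad z=m+Su .$$

The parameter $\lambda$ determines the location $m$ and the scale $S$. BBVI minimizes

$$F(\lambda)=\mathbb Ef(z)+h(\lambda),\qquad h(\lambda)=-\log|\det S| .$$

Integrability gives $F^*=\inf F>-\infty$.

### 2.2 Covariance Parameterizations

We consider the three parameterizations of Kim et al. (2023a).

- **Mean-field:** $S$ is diagonal.
- **Cholesky:** $S$ is lower triangular.
- **Matrix square root:** $S$ is any invertible matrix.

The last two are called *full-rank*. In the first two, $S_{jj}=\phi(\theta_j)$, where the conditioner $\phi$ is softplus or the identity on $(0,\infty)$. Hence $\omega_j=\phi'(\theta_j)$ is $1-e^{-S_{jj}}$ or $1$, and

$$\frac{S_{jj}}{1+S_{jj}}\le\omega_j\le1. \tag{1}$$

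For the square root, set $\omega_j=1$. Results apply to all of these choices unless stated otherwise.

### 2.3 The ABC Condition

Let $\hat g=\nabla_\lambda f(m+Su)$. Its location block is $\nabla f(z)$. Its entry for a free scale entry $(i,j)$ is $u_j\partial_if(z)$, multiplied by $\omega_j$ if $i=j$. Therefore

$$\|\nabla f(z)\|^2\le\|\hat g\|^2\le(1+\|u\|^2)\|\nabla f(z)\|^2. \tag{2}$$

The estimator $g_M$ averages $M$ independent copies of $\hat g$ and adds $\nabla h$, so

$$\mathbb E\|g_M\|^2=\|\nabla F\|^2+\tfrac1M\big(\mathbb E\|\hat g\|^2-\|\mathbb E\hat g\|^2\big). \tag{3}$$

**Definition 1 (ABC).** ABC holds if $F$ is finite, $g_M$ is unbiased, and there are finite $A,C\ge0$ and $B\ge1$ such that, for all $\lambda$,

$$\mathbb E\|g_M\|^2\le2A\,(F(\lambda)-F^*)+B\,\|\nabla F(\lambda)\|^2+C .$$

Requiring $B\ge1$ loses no generality. Put $\beta=1+M(B-1)$. By (3), ABC follows from

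$$\mathbb E\|\hat g\|^2\lesssim1+(F-F^*)+\|\nabla F\|^2. \tag{4}$$

Conversely, take any set of parameters on which $h$ is bounded above and $\nabla h$ is bounded. On that set, ABC implies, for each $\varepsilon>0$,

$$\mathbb E\|\hat g\|^2\le(1+\varepsilon)\beta\,\|\mathbb E\hat g\|^2+2AM\,\mathbb Ef(z)+K, \tag{5}$$

where $K$ also depends on $\varepsilon$ and the two bounds.

### 2.4 Regression Targets

**Definition 2 (Regression Target).** A regression target has the form

$$f(y)=r(y)+\sum_{n=1}^N\rho_n(\langle x_n,y\rangle),$$

where $x_n\ne0$, each $\rho_n$ is convex and $C^1$, and $\|\nabla r(y)\|\lesssim1+\|y\|$.

The term $r$ can be any $L$-smooth function, convex or not. There is no restriction on the design or on how fast the losses grow.

Move the affine part $\rho_n(0)+\rho_n'(0)t$ into $r$, and split what remains at zero into two terms with directions $\pm x_n$. We may then assume, and always do, that **each $\rho_n$ vanishes on $(-\infty,0]$**. The derivatives $w_n=\rho_n'$ are nonnegative and nondecreasing.

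Let $\mathcal V$ be the union of the coordinate axes for mean-field, and let $\mathcal V=\mathbb R^d$ for full-rank.

**Definition 3 (Extrapolation Condition).** A function $\Lambda:\mathbb R^d\to[1,\infty)$ satisfies (E) if

$$\Lambda(y+2v)\lesssim\max\{\Lambda(y),\Lambda(y+v)\}\qquad\text{for all }y\in\mathbb R^d,\ v\in\mathcal V. \tag{E}$$

This property is unchanged when $\Lambda$ is replaced by a comparable function.

## 3 Main Results

Full proofs are in Appendix B.

### 3.1 Key Lemmas

Beyond the smooth case, the term $B\|\nabla F\|^2$ has to absorb the noise. The difficulty is that large contributions from different observations might cancel in $\nabla F$. The first two lemmas exclude this.

**Lemma 1.** *Let $v\in\mathbb R^d$ and $b_n=\langle x_n,v\rangle$. Suppose each $a_n$ is zero or satisfies $a_nb_n>0$, and put $s=\sum_na_nx_n$. Whenever $b_k\ne0$,*

$$|a_k|\lesssim\sum_{i=1}^d\min\Big\{1,\frac{|v_i|}{|b_k|}\Big\}|s_i| .$$

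*In particular, $\sum_n|a_n|\lesssim\|s\|$. The constants depend only on $x_1,\dots,x_N$.*

**Lemma 2 (No Cancellation).** *For a regression target with polynomially bounded $w_n$,*

$$\sum_n\mathbb E\,w_n(\langle x_n,z\rangle)\lesssim1+\|\nabla F(\lambda)\|+\big(\mathbb E\|\nabla r(z)\|^2\big)^{1/2}.$$

The next lemma passes from first to higher moments. Call $\Lambda$ an *envelope* if it is the maximum of $1$ and finitely many functions $\psi(\langle x,\cdot\rangle)$, where each $\psi$ is continuous, nondecreasing and zero on $(-\infty,0]$. The sublevel sets of an envelope are polyhedra with normals in a fixed finite set.

**Lemma 3.** *Let $\Lambda$ be an envelope.*

1. *If $\|u_0\|_\infty\le R$, then $\Lambda(m+Su_0)\le\mathbb P(u_1\ge R)^{-d}\,\mathbb E\Lambda(z)$.*
2. *If $\Lambda$ satisfies (E), then it is polynomially bounded and $\Lambda(z)\le K(1+\|u\|)^K\,\mathbb E\Lambda(z)$.*
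3. *For $\mathcal V=\mathbb R^d$, condition (E) is equivalent to $\Lambda(-2y)\lesssim\Lambda(y)$.*

The last lemma is used to obtain $A=0$.

**Lemma 4.** *Suppose $\nabla f$ is polynomially bounded and $\langle\nabla f(y),y\rangle\ge\mu\|y\|^p-b$, with $\mu>0$ and $p\ge2$. Then $Z=(\mathbb E\|z\|^p)^{1/p}$ satisfies $\mu Z^{p-1}\le\max\{2\|\nabla F\|,K\}$.*

### 3.2 Exact Criterion Without Smoothness

**Theorem 1.** *Let $f$ be a regression target with $f(y)\ge\mu\|y\|^2-b$ for some $\mu>0$. Put*

$$G(y)=1+\|y\|+\|\nabla f(y)\| .$$

*Then ABC holds if and only if $G$ satisfies (E). For the full-rank parameterizations, this is equivalent to*

$$\sup_y\frac{G(-2y)}{G(y)}<\infty .$$

*If $f$ is convex and ABC holds, then it holds with $A=0$.*

*Proof sketch.* Under (E), Lemma 3 bounds the noise by $(\mathbb EG(z))^2$, which Lemma 2 controls. Conversely, we fit a Gaussian whose bulk lies along the segment $[y,y+v]$. ABC prevents its rare tail from carrying most of the second moment of $G$. That tail reaches $y+2v$ with probability bounded below, which gives (E).

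**Remark 1.** For smooth $f$ we have $G(y)\asymp1+\|y\|$, so (E) is automatic. This is the regime of Kim et al. (2023a).

**Remark 2 (Role of the Parameterization).** In this class, the validity of ABC does not depend on $M$, on which of the two conditioners is used, or on the choice between Cholesky and square root. Full-rank ABC implies mean-field ABC. Section 4 shows that the converse is false.

**Corollary 1.** *In Theorem 1, suppose $f$ is convex and $C^2$, $G$ satisfies (E), and $\|\nabla^2f\|\lesssim G$. With the softplus conditioner,*

$$\mathbb E\|g_M\|^2\lesssim1+\|\nabla F\|^2,\qquad\|\nabla^2F\|\lesssim1+\|\nabla F\| .$$

These are the affine variance and $(L_0,L_1)$-smoothness properties used to analyze AdaGrad-Norm (Wang et al., 2023). Here they hold globally for superquadratic posteriors, without a projection.

### 3.3 Exact Criterion Without Quadratic Growth

**Theorem 2.** *Let $f$ be a regression target with affine $r$. Suppose $1+w_n(t)\asymp(1+t)^{\alpha_n}$ for $t\ge0$, where $\alpha_n\ge0$. Then ABC holds if and only if*

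$$P(y)=\max\Big\{1,\ \max_{n:\,\alpha_n\ge1}\langle x_n,y\rangle_+^{\alpha_n}\Big\}$$

*satisfies (E).*

*Define $\alpha(v)=\max\{\alpha_n:\langle x_n,v\rangle>0\}$, with $\max\emptyset=0$. For the full-rank parameterizations, the criterion says that, for every $v$,*

$$\alpha(v)=\alpha(-v)\qquad\text{or}\qquad\max\{\alpha(v),\alpha(-v)\}<1. \tag{6}$$

The number $\alpha(v)$ is the growth degree of $\nabla f$ along the ray through $v$. Thus (6) asks that, on every line through the origin, the two tails of $f$ have equal degree or are both subquadratic.

*Proof sketch.* The term $A(F-F^*)$ absorbs the subquadratic losses, and Lemmas 2 and 3 handle the others. If (E) fails, we can arrange for the gradient to be large only beyond $R$ standard deviations. The scale gradient then gains a factor $R$, and $R$ is arbitrary.

### 3.4 Matching Bounds for General Targets

We now drop the regression structure. Fix a coordinate $i$, and let $u^\circ$ be $u$ with its $i$th entry set to zero. Define the *degree along axis $i$* by

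$$H(t)^2=\mathbb E\|\nabla f(u^\circ+te_i)\|^2,\qquad\alpha=\limsup_{R\to\infty}\frac{\log\big(R^{-1}\int_{-R}^RH(t)^2\,dt\big)}{2\log R}.$$

If $\|\nabla f(y)\|\asymp\|y\|^s$ at infinity, with $s>0$, the degree is $s$. Exponential growth along the axis gives degree $\infty$.

**Theorem 3.** *For any target, if ABC holds, then the degree along every axis satisfies*

$$\alpha\le\max\Big\{1,\ \tfrac12+\log_2\big(1+M(B-1)\big)\Big\},$$

*regardless of $A$ and $C$.*

*Proof sketch.* Stretching the Gaussian along the axis turns ABC into a reverse Hölder inequality at every large scale. Averaging over scales reduces it to a comparison of two Gaussian moments.

**Theorem 4.**

1. *Let $\alpha\ge3$ and $f(y)=\sum_j|y_j|^{\alpha+1}/(\alpha+1)$. Use mean-field in any dimension, or any parameterization with $d=1$. Then ABC holds with $A=0$ and $M(B-1)\le K_0\,2^\alpha$, where $K_0$ is an absolute constant.*
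2. *Let $\alpha\ge1$ and $\mu>0$. Suppose $\langle\nabla f(y),y\rangle\ge\mu\|y\|^{\alpha+1}-b$ and $\|\nabla f(y)\|\le L\|y\|^\alpha+b$. Then ABC holds with $A=0$ and*

$$M(B-1)=14\,(L/\mu)^2\,(d+\alpha+2)\,2^\alpha .$$

**Remark 3.** The bounds of Kim et al. (2023a) have $B=1$. By Theorem 3, no bound of that form holds at any degree above $1$. Keeping $B\le2$ takes $\Omega(2^\alpha)$ samples per step, and Theorem 4(1) attains this order.

## 4 Examples

**Power losses.** Take losses $|t_n-\langle x_n,y\rangle|^{p_n}$ with $p_n>1$, any design, and a Gaussian prior. By Lemma 1,

$$G(y)\asymp1+\|y\|+\sum_n|\langle x_n,y\rangle|^{p_n-1}.$$

ABC therefore holds with $A=0$ in every parameterization. Corollary 1 applies when all $p_n\ge2$.

**Poisson regression.** With the log link and a Gaussian prior, $G$ is not polynomially bounded. By Theorem 1 and Lemma 3(2), ABC fails for every nonzero design and every parameterization.

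**Unknown noise level.** In Gaussian linear regression, give the noise precision a gamma prior and apply the usual log bijector. The derivative of $f$ in the log-precision $t$ is at least $ce^t-K$ for some $c>0$. The degree along that axis is infinite, so ABC fails by Theorem 3.

**Binary regression.** Give the coefficients independent logistic priors, and let the labels be $\epsilon_n=\pm1$. With the logit link, all exponents are zero and ABC always holds.

With the probit link, $\alpha(v)=1$ if some $\epsilon_n\langle x_n,v\rangle<0$, and $\alpha(v)=0$ otherwise. By (6), full-rank ABC fails exactly when some $v$ has $\epsilon_n\langle x_n,v\rangle\ge0$ for all observations, with at least one strict inequality. This is complete or quasi-complete separation of the data. The posterior is smooth and log-concave in either case.

**Separating mean-field from full-rank.** Consider the strongly convex target

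$$f(y)=\tfrac12\|y\|^2+(y_1-y_2)^4+(y_1+y_2)_+^4 ,$$

for which $G(y)\asymp1+\|y\|+|y_1-y_2|^3+(y_1+y_2)_+^3$.

At $y=-(t,t)$, the ratio $G(-2y)/G(y)$ grows like $t^2$. Full-rank ABC therefore fails.

For $v=te_i$, the value of $y_1-y_2$ changes by $|t|$ between $y$ and $y+v$. Hence $\max\{G(y),G(y+v)\}\gtrsim1+|t|^3$, while $G(y+2v)\lesssim G(y)+|t|^3$. Mean-field ABC therefore holds.

## 5 Related Works

**Gradient variance guarantees.** The closest work is Kim et al. (2023a), which extends Domke (2019). Convergence guarantees followed in Kim et al. (2023b) and Domke et al. (2023). Later work reduced the mean-field dimension dependence (Kim et al., 2025), analyzed Hessian-based estimators (Kim et al., 2026), and used the Blum–Gladyshev condition in place of ABC (Labarrière et al., 2026). These variance bounds all assume a Lipschitz gradient. We know of no earlier necessary and sufficient condition for ABC in BBVI.

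**Sources of the techniques.** Lemma 1 is a coordinatewise form of the boundedness of scaled projections (Stewart, 1989; Todd, 1990), proved here with the error bound of Hoffman (1952). That reverse Hölder inequalities force doubling is classical for weights (Coifman & Fefferman, 1974). Condition (E) resembles the three-point condition of Beurling & Ahlfors (1956), and Kovalev & Onninen (2011) study Gaussian averages of monotone maps in that setting. The averaging in Theorem 3 is the usual Minkowski argument for Hardy-type inequalities, with a two-exponent weight modeled on Pólya peaks.

## 6 Discussions

**Conclusions.** For the regression targets of Theorems 1 and 2, ABC can be decided from the log-density alone. It holds well beyond smooth targets, but fails for several routine models. For those models, no refinement of the variance analysis can establish ABC for the standard estimator.

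**Limitations.**

- ❶ We treat the Gaussian base, the entropy-regularized estimator, and the identity and softplus conditioners.
- ❷ The equivalences require regression structure. Theorem 3 is general, but gives only a necessary condition.
- ❸ The constants in Theorems 1 and 2 are not optimized. They involve Hoffman constants of the design and may grow rapidly with $d$.
- ❹ ABC is a global condition. Its failure does not by itself imply that a particular run of SGD diverges.

## A Detailed Comparison Against Kim et al. (2023a)

**❶ Upper bounds.** Their bounds have explicit constants and allow non-Gaussian bases. For the Gaussian base, Theorems 1 and 2 replace their sufficient conditions by equivalences.

**❷ Lower bounds.** Their lower bound concerns the size of the variance near the optimum, for smooth, strongly convex targets and the square root parameterization. Ours concern whether any ABC constants exist, and cover all three parameterizations.

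**❸ Unbounded sets of minimizers.** They define quadratic growth using the projection onto the set of minimizers, while their proof treats that projection as one fixed point. This is valid for a unique minimizer, but some such restriction is needed.

Take $d=1$, the likelihood $\exp(-y_+^2/2)$, and a logistic prior. The log joint is smooth, and the negative log-likelihood grows quadratically away from its minimizers $(-\infty,0]$. Yet $\alpha(1)=1$ and $\alpha(-1)=0$, so ABC fails by Theorem 2.

## B Proofs

### B.1 External Lemmas

**Hoffman's bound (1952).** *For each real matrix $X$ there is $K_X<\infty$ such that, whenever $\{y:Xy\le b\}$ is nonempty, every $y_0$ is within distance $K_X\|(Xy_0-b)_+\|_\infty$ of that set.*

Each application below involves finitely many possible matrices, so the constant is uniform.

**Hypercontractivity (Nelson, 1973).** *Let $1<p\le q$ and $\varrho^2=(p-1)/(q-1)$. The operator $T_\varrho\psi(y)=\mathbb E\psi(\varrho y+\sqrt{1-\varrho^2}\,u)$ is a contraction from Gaussian $L^p$ to Gaussian $L^q$.*

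Write $\|z\|_{L^p}=(\mathbb E\|z\|^p)^{1/p}$. Applying this result to $\psi(y)=\|m+Sy\|$ and using Jensen's inequality gives $\|m+\varrho Su\|_{L^q}\le\|z\|_{L^p}$. The map $t\mapsto\|tm+\varrho Su\|_{L^q}$ is even and convex, so its value at $\varrho$ is at most its value at $1$. Hence

$$\|z\|_{L^q}^2\le\frac{q-1}{p-1}\,\|z\|_{L^p}^2. \tag{7}$$

### B.2 Proof of Key Lemmas

#### Proof of Lemma 1

Consider the following system in $v'$:

$$\operatorname{sign}(b_k)\langle x_k,v'\rangle\ge1,\qquad\operatorname{sign}(b_n)\langle x_n,v'\rangle\ge0\ \ \forall n,\qquad|v'_i|\le|v_i|/|b_k|\ \ \forall i .$$

The vector $v/|b_k|$ solves it. The origin violates only the first inequality, and does so by $1$. Hoffman's bound gives a solution with $\|v'\|\lesssim1$.

Every product $a_n\langle x_n,v'\rangle$ is nonnegative, and the $k$th is at least $|a_k|$. Thus $|a_k|\le\langle s,v'\rangle$, which proves the first claim. The second follows because $b_k=0$ forces $a_k=0$. ∎

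#### Proof of Lemma 2

By (2) and Cauchy–Schwarz, deleting $r$ changes $\nabla F$ by at most $\sqrt{d+1}\,(\mathbb E\|\nabla r(z)\|^2)^{1/2}$. We may therefore take $r=0$, since this proof does not use integrability of $e^{-f}$.

Write $D=\|\nabla F\|$ and $\sigma_n=\|S^\top x_n\|>0$. The variable $\xi_n=\langle x_n,Su\rangle/\sigma_n$ is standard normal. Put

$$\nu_n=\mathbb E\,w_n(\langle x_n,z\rangle),\qquad\tau_n=\mathbb E\,\xi_nw_n(\langle x_n,z\rangle).$$

Monotonicity gives $\tau_n\ge0$. Since $\mathbb E[u\mid\xi_n]=\xi_nS^\top x_n/\sigma_n$, the derivatives in $m$ and in the entries of $S$ are

$$\nabla_mF=\sum_n\nu_nx_n,\qquad\Delta=QS-S^{-\top},\qquad\text{where }Q=\sum_n\frac{\tau_n}{\sigma_n}x_nx_n^\top .$$

For any $v$, Lemma 1 applies to $a_n=(\tau_n/\sigma_n)\langle x_n,v\rangle$, with $s=Qv$.

*Step 1: if $\sigma_k\ge1$, then $\tau_k\lesssim1+D$.*

For the square root, $\|\Delta\|_F\le D$. Take $v=SS^\top x_k$. Then $a_k=\tau_k\sigma_k$ and $s=\Delta S^\top x_k+x_k$. Lemma 1 gives $\tau_k\sigma_k\lesssim D\sigma_k+1$, as required.

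For Cholesky and mean-field, choose a column $v=Se_j$ with $|\langle x_k,v\rangle|\ge\sigma_k/\sqrt d$. Lemma 1 gives

$$\tau_k\lesssim\sum_i\min\{1,|S_{ij}|\}\,|(QS)_{ij}| .$$

Only free entries contribute. Because $S^{-\top}$ is upper triangular, each contributing $(QS)_{ij}$ with $i\ne j$ is an entry of $\nabla F$. The diagonal entry of $\nabla F$ is $\omega_j((QS)_{jj}-1/S_{jj})$. By (1), $\min\{1,S_{jj}\}\le2\omega_j$, so the term $i=j$ is at most $2D+1$.

*Step 2: if $\langle x_k,m\rangle\le0$, then $\nu_k\lesssim1+D$.*

If $\sigma_k<1$, then $\nu_k\le\mathbb Ew_k(|\xi_k|)\lesssim1$. In general, $w_k(\langle x_k,z\rangle)$ is nondecreasing in $\xi_k$ and vanishes for $\xi_k\le0$. Conditionally on $\xi_k>0$, it is nonnegatively correlated with $\xi_k$. Hence

$$\tau_k\ge\sqrt{2/\pi}\;\nu_k. \tag{8}$$

Step 1 now covers the case $\sigma_k\ge1$.

*Step 3: the remaining indices.*

Apply Lemma 1 with $v=m$ and $a_n=\nu_n\mathbf 1\{\langle x_n,m\rangle>0\}$. By Step 2, the vector $s$ differs from $\nabla_mF$ by $O(1+D)$. Hence $\sum_na_n\lesssim1+D$. ∎

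#### Proof of Lemma 3

(1) The claim is trivial if $\Lambda(m+Su_0)=1$. Otherwise, let $\psi(\langle x,\cdot\rangle)$ attain the maximum at that point. Choose $\epsilon_j=\pm1$ with $\epsilon_j\langle x,Se_j\rangle\ge0$. On the event that $\epsilon_ju_j\ge R$ for all $j$, we have $\langle x,z\rangle\ge\langle x,m+Su_0\rangle$, and so $\Lambda(z)\ge\Lambda(m+Su_0)$. This event has probability $\mathbb P(u_1\ge R)^d$.

(2) Let $K_E\ge1$ be the constant in (E), and put $\Psi(R)=\sup_{\|y\|_\infty\le R}\Lambda(m+Sy)$. Setting the $j$th coordinate of $y$ to $0$, $y_j/2$ and $y_j$ gives three equally spaced points $m+Sy$. Their step is a multiple of $Se_j$, so it belongs to $\mathcal V$.

Doubling one side of a centered box therefore multiplies the supremum by at most $K_E$. It follows that $\Psi(2R)\le K_E^d\Psi(R)$, and hence

$$\Lambda(m+Su)\le K_E^d\,(1+\|u\|)^{d\log_2K_E}\,\Psi(1).$$

Taking $(m,S)=(0,I)$ proves polynomial growth. Part (1) gives $\Psi(1)\lesssim\mathbb E\Lambda(z)$.

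(3) We have $\Lambda(0)=1$. Applying (E) to the triples $(y,0,-y)$ and $(0,-y,-2y)$ gives $\Lambda(-2y)\lesssim\Lambda(y)$.

Conversely, that inequality applied twice gives $\Lambda(4y)\lesssim\Lambda(y)$. The point $y+2v$ is the midpoint of $4(y+v)$ and $-2y$. Convexity of the sublevel sets yields (E). ∎

#### Proof of Lemma 4

The derivative of $F$ along the curve $t\mapsto(tm,tS)$ at $t=1$ is

$$\mathbb E\langle\nabla f(z),z\rangle-d\ge\mu Z^p-b-d .$$

A conditioned diagonal parameter moves at speed $S_{jj}/\omega_j\le1+S_{jj}$. The velocity in $\lambda$ therefore has norm at most $(\|m\|^2+\|S\|_F^2)^{1/2}+\sqrt d\le Z+\sqrt d$. Thus

$$\|\nabla F\|\ge\frac{\mu Z^p-b-d}{Z+\sqrt d}.$$

The right side is at least $\mu Z^{p-1}/2$ once $Z$ exceeds a constant. ∎

### B.3 Proof of Theorems

#### Proof of Theorem 1

Lemma 1, with $v=y$ and $a_n=w_n(\langle x_n,y\rangle)$, shows that $G$ is comparable to the envelope

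$$\Lambda(y)=\max\big\{1,\ \|y\|_\infty,\ \max_nw_n(\langle x_n,y\rangle)\big\}.$$

We work with $\Lambda$. The full-rank form of the criterion is Lemma 3(3).

**Sufficiency.** Under (E), $\nabla f$ is polynomially bounded, so $F$ is finite and $g_M$ is unbiased. By (2), Lemma 3(2) and Lemma 2,

$$\mathbb E\|\hat g\|^2\lesssim(\mathbb E\Lambda(z))^2\lesssim1+\mathbb E\|z\|^2+\|\nabla F\|^2. \tag{9}$$

We have $\mathbb E\|z\|^2=\|m\|^2+\|S\|_F^2$ and $\log|\det S|\le\frac\mu2\|S\|_F^2+K$. Quadratic growth gives $\mathbb E\|z\|^2\lesssim1+F-F^*$, which proves (4).

If $f$ is convex, then $\langle\nabla f(y),y\rangle\ge f(y)-f(0)$. Lemma 4 with $p=2$ gives $\mathbb E\|z\|^2\lesssim1+\|\nabla F\|^2$, so we can take $A=0$.

**Necessity.** Assume ABC. Fix $y\in\mathbb R^d$ and $v\in\mathcal V$, and put

$$\ell=\max\Big\{\Lambda(y),\ \Lambda(y+v),\ \max_{\|y_0\|\le1}\Lambda(y_0)\Big\}.$$

The last entry is a constant and $\Lambda\ge1$, so it suffices to prove $\Lambda(y+2v)\lesssim\ell$.

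*Step 1: make room around the segment.* The polyhedron $\{\Lambda\le\ell\}$ is defined by inequalities $\langle x,\cdot\rangle\le t_x$, with normals among the $x_n$ and $\pm e_i$. It contains the unit ball, so $t_x\ge\|x\|$. Consider the system

$$\langle x,y'\rangle\le t_x-\|x\|,\qquad\langle x,y'+v'\rangle\le t_x-\|x\|\qquad\text{for all these }x .$$

For mean-field, restrict $v'$ to an axis containing $v$. The pair $(0,0)$ is feasible, and $(y,v)$ violates each inequality by at most $\|x\|$.

Hoffman's bound gives a solution $(y',v')$ within distance $O(1)$ of $(y,v)$. Then $\Lambda\le\ell$ on the unit neighborhood of the segment $[y',y'+v']$. In particular, $\|y'\|+\|v'\|\lesssim\ell$.

*Step 2: fit a Gaussian.* For $T\ge1$, put $m=y'+v'/2$, and let $S$ be the Cholesky factor of

$$T^{-2}\big(I+v'v'^\top/4\big).$$

This is diagonal in the mean-field case, so it is always admissible. We have $h\le d\log T$ and $\|\nabla h\|\le\sqrt d\,T$.

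The ellipsoid $\{Su:\|u\|\le T\}$ has support function

$$a\mapsto\big(\|a\|^2+\langle a,v'\rangle^2/4\big)^{1/2}\le\|a\|+|\langle a,v'\rangle|/2 .$$

It thus lies in the unit neighborhood of $[-v'/2,v'/2]$. Consequently, $\Lambda(z)\le\ell$ whenever $\|u\|\le T$.

*Step 3: absorb the tail.* Put $X=\mathbb E(1+\|u\|)\Lambda(z)$ and $Y^2=\mathbb E\Lambda(z)^2$. ABC and (2) make both finite.

We have $\|z\|\lesssim\ell(1+\|u\|)$. Convexity gives $\rho_n(t)\le t_+w_n(t)$, so $f(z)\lesssim(1+\|z\|)\Lambda(z)$. Hence $\mathbb Ef(z)\lesssim\ell X$. Also $\|\mathbb E\hat g\|\lesssim X$. Now (2) and (5) give

$$Y^2\le K_1X^2+K_T\ell^2,$$

where $K_1$ does not depend on $T$. By Step 2 and Cauchy–Schwarz,

$$X\le(1+\sqrt d)\,\ell+\delta_TY,\qquad\delta_T^2=\mathbb E(1+\|u\|)^2\mathbf 1\{\|u\|>T\}.$$

Fix $T$ so that $2K_1\delta_T^2\le1/2$. This choice is independent of $y$ and $v$, and it gives $Y\lesssim\ell$.

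*Step 4: evaluate at the third point.* We have $y+2v-m=\frac32v'+O(1)$, while $\|S^{-1}\|\le T$ and $\|S^{-1}v'\|\le2T$. So $y+2v=m+Su_0$ with $\|u_0\|\lesssim1$. Lemma 3(1) gives $\Lambda(y+2v)\lesssim\mathbb E\Lambda(z)\le Y\lesssim\ell$. ∎

#### Proof of Corollary 1

The first bound is Theorem 1. Softplus satisfies $0\le\phi''\le\phi'\le\min\{1,\phi\}$, so $\nabla^2h$ is bounded. By the chain rule and Lemma 3(2),

$$\|\nabla^2F\|\lesssim1+\mathbb E\big[(1+\|u\|^2)\|\nabla^2f(z)\|+\|u\|\,\|\nabla f(z)\|\big]\lesssim\mathbb E\Lambda(z).$$

By (9) and Lemma 4, this is $\lesssim1+\|\nabla F\|$. ∎

#### Proof of Theorem 2

Move the losses with $\alpha_n<1$ into $r$, so that the remaining indices have $\alpha_n\ge1$. For these indices, $P(y)\asymp1+\sum_nw_n(\langle x_n,y\rangle)$.

**Sufficiency.** Put $\bar f=1+f-\min f$. A convex function with integrable $e^{-f}$ grows at least linearly, so $\|y\|\lesssim\bar f(y)$. All the normalized losses are nonnegative, so each is $\lesssim\bar f$.

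The tail assumption gives $w_n^2\lesssim(1+\rho_n)^{2\alpha_n/(1+\alpha_n)}$. Hence $\|\nabla r\|^2\lesssim\bar f^{\,\gamma}$ for some $\gamma\in(0,1)$. Young's inequality yields

$$\mathbb E(1+\|u\|^2)\|\nabla r(z)\|^2\lesssim\mathbb E\bar f(z).$$

If $P$ satisfies (E), then (2), Lemma 3(2) and Lemma 2 give

$$\mathbb E\|\hat g\|^2\lesssim\mathbb E\bar f(z)+(\mathbb EP(z))^2\lesssim\mathbb E\bar f(z)+\|\nabla F\|^2 .$$

Finally, $\|S\|\lesssim\mathbb E\|z\|\lesssim\mathbb E\bar f(z)$. Thus $\log|\det S|\le\frac12\mathbb E\bar f(z)+K$, and so $\mathbb E\bar f(z)\lesssim1+F-F^*$. This proves (4).

**Necessity.** Suppose ABC holds and (E) fails for $P$. After passing to a subsequence, there are a fixed index $k$ and pairs $(y,v)$ with $v\in\mathcal V$ such that

$$t=\langle x_k,y+2v\rangle\to\infty,\qquad\ell=\max\{P(y),P(y+v)\}=o(t^{\alpha_k}).$$

For each pair, keep $t$ and $\ell$ fixed and consider the conditions

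$$P(y)\le\ell,\qquad P(y+v)\le\ell,\qquad\langle x_k,y+2v\rangle\ge t .$$

They form a linear system in $(y,v)$, with $v$ kept on its axis for mean-field. The origin violates only the last inequality, by $t$. By Hoffman's bound, we may replace $(y,v)$ by a solution with $\|y\|+\|v\|\lesssim t$. Eventually $\langle x_k,v\rangle\ge t-\ell^{1/\alpha_k}>0$.

Fix $R\ge1$, and take

$$m=y+v/2,\qquad S=I+\frac{ve^\top}{2R},\qquad\xi=\langle e,u\rangle .$$

Here $e=v/\|v\|$ for mean-field and square root. For Cholesky, take $e=\pm e_1$, with the sign chosen so that $S_{11}\ge1$. In all cases $h\le0$, $\|\nabla h\|\le\sqrt d$, and

$$z=y+\Big(\frac12+\frac{\xi}{2R}\Big)v+u .$$

Let $\eta$ denote any quantity bounded by $o(t^{\alpha_k})$ times a fixed polynomial in $\|u\|$. The following hold with implied constants independent of $R$.

- **(a)** $\|\nabla f(z)\|\lesssim P(z)+\eta$ and $f(z)\lesssim P(z)^2+\eta^2$. Indeed, $\nabla r$ grows with degree below $1$, we have $\|z\|\lesssim t(1+\|u\|)$, and $\rho_n\lesssim(1+w_n)^2$ when $\alpha_n\ge1$.
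- **(b)** $P(z)\le\eta$ when $|\xi|\le R$. In that case $z-u\in[y,y+v]$, so $\langle x_n,z\rangle\le\ell^{1/\alpha_n}+\|x_n\|\|u\|$.
- **(c)** $|\xi|P(z)\lesssim\|\hat g\|+\eta$.

For full-rank, (c) follows from $\|\hat g\|\ge\frac12|\xi|\,\|\nabla f(z)\|$ and Lemma 1. For mean-field with $v$ on axis $i$, use $\|\hat g\|\ge\frac12|\xi|\,|\partial_if(z)|$. Terms with $\xi\langle x_n,v\rangle\le0$ satisfy the bound on $\langle x_n,z\rangle$ in (b), so they contribute at most $\eta$. For the other terms, the entries $(x_n)_i$ are nonzero and share one sign, so they do not cancel.

By (2), $\|\mathbb E\hat g\|^2\le(d+1)\mathbb E\|\nabla f(z)\|^2$. Combining (5) with (a)–(c),

$$R^2\,\mathbb EP(z)^2\le\mathbb E\,\xi^2P(z)^2+o(t^{2\alpha_k})\le K\,\mathbb EP(z)^2+o(t^{2\alpha_k}),$$

where $K$ is independent of $R$. Choosing $R^2\ge K+1$ gives $\mathbb EP(z)^2=o(t^{2\alpha_k})$.

However, the event $\{\xi\ge3R,\ \|u\|\le4R\}$ has a fixed positive probability. On it, $\langle x_k,z\rangle\ge t-4R\|x_k\|$. This is a contradiction.

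**The full-rank form.** By Lemma 3(3), condition (E) means $P(-2y)\lesssim P(y)$. As $t\to\infty$, $P(tv)$ has order $t^{\alpha(v)}$ if $\alpha(v)\ge1$, and equals $1$ otherwise. So (E) implies (6).

Conversely, assume (6), and let $\alpha_k\ge1$. If $\langle x_k,v\rangle<0$, then $\alpha(v)=\alpha(-v)\ge\alpha_k$. So $\langle x_n,v\rangle>0$ for some $n$ with $\alpha_n\ge\alpha_k$. By Farkas' lemma, $-x_k$ is a nonnegative combination of the $x_n$ with $\alpha_n\ge\alpha_k$. Hence $\langle x_k,-2y\rangle_+^{\alpha_k}\lesssim P(y)$ for each such $k$. ∎

#### Proof of Theorem 3

*Step 1: an inequality at every large scale.* Take $m=0$, and let $S$ be the identity with its $i$th diagonal entry replaced by $c\ge1$. Write $\xi=u_i$, so that $z=u^\circ+c\xi e_i$.

Let $\Pi$ project onto the free rows of column $i$. Put $H_0=H$ and $H_1(t)^2=\mathbb E\|\Pi\nabla f(u^\circ+te_i)\|^2$, so that $H_1\le H_0$. Keeping only the location block and column $i$ gives

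$$\mathbb E\|\hat g\|^2\ge\omega_i^2\sum_{k=0}^1\mathbb E\,\xi^{2k}H_k(c\xi)^2 .$$

The functions $1$ and $u_j$, $j\ne i$, are orthonormal. Apply Bessel's inequality to $\mathbb E[\nabla f(z)\mid u^\circ]$, and then Minkowski's inequality. This shows that all blocks of $\mathbb E\hat g$ other than column $i$ have total squared norm at most $(\mathbb EH_0(c\xi))^2$. Column $i$ has norm at most $\mathbb E|\xi|H_1(c\xi)$. Thus

$$\|\mathbb E\hat g\|^2\le\sum_{k=0}^1\big(\mathbb E|\xi|^kH_k(c\xi)\big)^2 .$$

Integrating $\partial_if$ along the axis and using $\mathbb P(\xi>|s|)\le\frac12e^{-s^2/2}$,

$$\mathbb E|f(z)-f(u^\circ)|\le c\int H(cs)\,\mathbb P(\xi>|s|)\,ds\le\sqrt{\pi/2}\;c\,\mathbb EH(c\xi).$$

The case $c=1$ shows that $f(u^\circ)$ is integrable. Hence $2AM\,\mathbb Ef(z)\le\varepsilon(\mathbb EH(c\xi))^2+K_\varepsilon c^2$.

By (1), $\omega_i\to1$ as $c\to\infty$. So (5) implies that, for every $\beta'>\beta$ and all sufficiently large $c$,

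$$\sum_{k=0}^1\mathbb E\,\xi^{2k}H_k(c\xi)^2\le\beta'\sum_{k=0}^1\big(\mathbb E|\xi|^kH_k(c\xi)\big)^2+Kc^2. \tag{10}$$

All terms are finite under ABC.

*Step 2: the degree is finite.* By (10),

$$\mathbb EH(c\xi)^2\le\beta'\big(\mathbb E(1+|\xi|)H(c\xi)\big)^2+Kc^2 .$$

Split the expectation on the right at $|\xi|=T$, and apply Cauchy–Schwarz to each part. For large fixed $T$, the outer part is absorbed by the left side. This leaves

$$\mathbb EH(c\xi)^2\lesssim\mathbb EH(c\xi)^2\mathbf 1\{|\xi|\le T\}+c^2 .$$

The Gaussian density is bounded above and below on $[-2T,2T]$. So $J(R)=\int_{-R}^RH^2$ satisfies $J(2R)\lesssim J(R)+R^3$ for large $R$. It follows that $\alpha<\infty$.

*Step 3: average over scales.* Suppose $\alpha>1$, and choose $1<a<\alpha<b$. Redefine both $H_k$ to be zero on $[-1,1]$. This decreases the left side of (10) and changes each expectation on the right by $O(1)$. So (10) still holds for every $\beta'>\beta$ and large $c$.

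For $c$ in a bounded interval $(0,c_0]$, the left side is now $O(c^{2b+1})$. This follows from Gaussian decay and the polynomial growth of $J$. Both sides are even in $c$. Therefore (10) holds for all $c\ne0$, with its last term replaced by $K\min\{c^2,|c|^{2b+1}\}$.

For $R\ge1$, define

$$W(t)=\max\{|t/R|^a,|t/R|^b\},\qquad\|\psi\|_R^2=\int_{\mathbb R}\frac{\psi(t)^2}{W(t)^2}\,\frac{dt}{|t|}.$$

Since $b>\alpha$, summing over dyadic intervals shows that $\|H_k\|_R<\infty$. A change of variables gives

$$\min\{|\xi|^a,|\xi|^b\}\,\|H_k\|_R\le\|H_k(\xi\,\cdot)\|_R\le\max\{|\xi|^a,|\xi|^b\}\,\|H_k\|_R .$$

Integrate the extended form of (10) against $W(c)^{-2}dc/|c|$. Use Tonelli's theorem on the left and Minkowski's integral inequality on the right. The error term contributes $O(R^{2a})$, because $W(c)\ge|c/R|^a$ and $2<2a<2b+1$. We obtain

$$\sum_{k=0}^1\gamma_k\|H_k\|_R^2\le KR^{2a}, \tag{11}$$

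where $K$ is independent of $R$ and

$$\gamma_k=\mathbb E\,\xi^{2k}\min\{|\xi|^{2a},|\xi|^{2b}\}-\beta'\big(\mathbb E|\xi|^k\max\{|\xi|^a,|\xi|^b\}\big)^2 .$$

*Step 4: compare moments.* The duplication formula and log-convexity of $\Gamma$ give, for $s>0$,

$$\frac{\mathbb E|\xi|^{2s}}{(\mathbb E|\xi|^s)^2}=2^{s-1/2}\,\frac{\Gamma(\frac s2+\frac14)\,\Gamma(\frac s2+\frac34)}{\Gamma(\frac s2+\frac12)^2}\ge2^{s-1/2}.$$

Suppose $\beta<2^{\alpha-1/2}$. Using $s=\alpha$ and $s=\alpha+1$, both $\gamma_k$ are positive when $a,b$ are close to $\alpha$ and $\beta'$ is close to $\beta$. Then (11) gives

$$R^{-1}\int_{1<|t|\le R}H(t)^2\,dt\le\|H_0\|_R^2\lesssim R^{2a}.$$

This forces $\alpha\le a$, a contradiction. Hence $\beta\ge2^{\alpha-1/2}$. ∎

#### Proof of Theorem 4

(1) The mean-field problem separates over coordinates, so take $d=1$. By symmetry, write $z=m+cu$ with $m\ge0$ and $c>0$. Put

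$$D=\|\nabla F\|,\qquad N_q=\mathbb E|z|^q,\qquad\tau=\mathbb E\,uf'(z)=\alpha cN_{\alpha-1}.$$

By (7), $N_{2q}\le e\,2^qN_q^2$ for $q\ge2$. Gaussian integration by parts gives

$$\mathbb E\|\hat g\|^2\le\mathbb E(1+u^2)|z|^{2\alpha}=2N_{2\alpha}+2\alpha(2\alpha-1)c^2N_{2\alpha-2}. \tag{12}$$

Also $N_\alpha=\partial_mF+2\,\mathbb E(-z)_+^\alpha$.

If $c\ge1$, then (12) is at most $2e\,2^\alpha(N_\alpha^2+\tau^2)$. By (1), $\tau\le2D+1$. Applying (8) to the left half of the loss gives $N_\alpha\le D+\sqrt{2\pi}\,\tau$.

If $c<1$, then (12) is at most $3N_{2\alpha}+K\le3e\,2^\alpha N_\alpha^2+K$, and $N_\alpha\le D+2\,\mathbb E|u|^\alpha$.

In both cases $\mathbb E\|\hat g\|^2\le K_02^\alpha D^2+K$, with $K_0$ absolute. Now apply (3).

(2) Put $p=\alpha+1$ and $Z=\|z\|_{L^p}$. For each positive integer $k$,

$$\mathbb E\|u\|^{2k}=d(d+2)\cdots(d+2k-2)\le(d+k-1)^k .$$

Taking $k=\lceil p\rceil$ shows that the $L^p$ norm of $1+\|u\|^2$ is at most $d+\alpha+2$. By (2), Hölder's inequality and (7),

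$$\mathbb E\|\hat g\|^2\le2L^2(d+\alpha+2)\,\|z\|_{L^{2p}}^{2\alpha}+K\le2L^2(d+\alpha+2)\,(2+1/\alpha)^\alpha Z^{2\alpha}+K .$$

We have $(2+1/\alpha)^\alpha\le\sqrt e\,2^\alpha$, and Lemma 4 gives $Z^{2\alpha}\le4\|\nabla F\|^2/\mu^2+K$. Since $8\sqrt e<14$, the claim follows from (3). ∎
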